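# THE STATISTICAL COST OF MULTI-STEP SHARPNESS-AWARE TRAINING AND ITS REMOVAL BY CENTRAL DIFFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness-Aware Minimization (SAM) often generalizes worse when its perturbation is refined over several steps. Central-difference Momentum Lookahead Regularization (CMLR) was proposed as a remedy. We prove both the degradation and the remedy, with matching upper and lower bounds on sample complexity. We study late-phase training with a small learning rate, a small perturbation radius and still smaller label noise. For every smooth model, forward probes perform a power iteration on the mini-batch Hessian, whereas the symmetric probes of CMLR cancel it. For a diagonal linear network learning an $s$-sparse teacher in dimension $d$ with batch size $m$, the sample threshold of $K$-step SAM, Lookbehind-SAM and forward momentum lookahead is
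$$n\asymp s\,(m/s)^{2-1/K}\log(d/n).$$
Well above it, training finds the teacher from any nondegenerate interpolating start. Well below it, training discards the teacher even when started arbitrarily close to it. Every additional step therefore costs a polynomial factor in data. CMLR keeps the one-step threshold $m\log(d/n)$ for every $K$. A modification with no extra gradient evaluations recovers the teacher exactly, even with full batches.

## 1 INTRODUCTION

Sharpness-Aware Minimization (Foret et al., 2021) replaces the training loss by its maximum over a small ball, and approximates the maximizer by one ascent step. Further ascent steps solve this inner problem better, yet they frequently fail to improve the model or make it worse (Andriushchenko & Flammarion, 2022; Kim et al., 2023; Chen & Zhou, 2026).

The paper that introduced CMLR (Anonymous, n.d.) attributes this paradox to the instability of forward differences. Its optimizer probes the loss on both sides of the current weights and updates the perturbation direction with the average of the two normalized gradients. Its experiments find that momentum lookahead harms SAM but not the central-difference method. Its theorems concern stationarity and variance, so they leave open whether multi-step training really loses generalization and whether symmetric probing prevents the loss.

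We answer both questions in sparse regression, the standard solvable model for this family of optimizers. Table 1 summarizes the results.

**Table 1:** Sample thresholds for sparsity $s$, batch size $m\gtrsim s\log d$ and $K$ inner steps. Precise conditions are in Section 4.2.

| Method | Samples |
|---|---|
| $K$-step SAM, Lookbehind-SAM, forward momentum lookahead | $\Theta\big(s(m/s)^{2-1/K}\log(d/n)\big)$ |
| One-step SAM, and CMLR with any $K$ | $\Theta\big(m\log(d/n)\big)$ |
| Anchored CMLR with any $K$ | exact recovery for every $n\ge m$ |

The main contributions are the following:

- We derive the limiting dynamics of these stochastic algorithms for arbitrary smooth models (Theorem 4.1). All of them follow smooth curves, so the paradox can occur without any instability.
- We determine the sample threshold up to constant factors for every $K$ (Theorem 4.2). The hierarchy is strict: for each $K$ there are problems that $K$ forward steps solve and on which $K+1$ forward steps do essentially no better than predicting zero.
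- We identify the component of CMLR that removes the degradation. It is the equal weighting of the probes in the direction update: any fixed tilt towards the forward probe restores the exponent $2-1/K$. Reusing the base gradient improves CMLR further (Theorem 4.4).

## 2 BACKGROUND AND RELATED WORK

Let $f(w)\in\mathbb R^n$ collect a model's predictions on the training set, let $y$ be the labels, and let $J=Df$. Each outer step draws a batch $B$ uniformly from a family $\mathcal B$ of $m$-subsets covering $[n]$. The family is independent of the data and may consist of all $m$-subsets. The step also draws fresh noise $z\sim N(0,I_m)$ and uses the loss
$$\mathcal L(w)=\tfrac12\|f_B(w)-y_B+\sigma z\|^2 \tag{1}$$
throughout its inner loop. Label noise is a standard model of persistent training noise (Blanc et al., 2020; Li et al., 2022). We write $G_B=J_BJ_B^\top$ and $H_B=J_B^\top J_B$. These matrices have the same nonzero eigenvalues, and at an interpolator $H_B$ is the Hessian of the noiseless batch loss. We set $\operatorname{unit}(a)=a/\|a\|$ and $\operatorname{unit}(0)=0$.

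### 2.1 Flat Minima

Li et al. (2022), building on Katzenberger (1991), describe late-phase training as a slow flow on the manifold of minimizers. We adopt this viewpoint. Without label noise, Wen et al. (2023) show that one-step SAM reduces the top Hessian eigenvalue with full batches and the Hessian trace with batch size one; see also Bartlett et al. (2023). The choice of sharpness measure matters statistically. Trace minimization recovers sparse and low-rank signals (Li et al., 2022; Ding et al., 2022), while large-step gradient descent can harm sparse recovery (Even et al., 2023).

### 2.2 The Multi-Step Paradox

Kim et al. (2023) show experimentally that additional ascent steps change the solution reached. They and Mordido et al. (2024) propose averaging the gradients along the ascent path. Chen & Zhou (2026) give a geometric account in which the final ascent gradient becomes a poor descent direction. To our knowledge, no earlier result determines test error or sample complexity as a function of the number of steps. The link between repeated ascent and power iteration is familiar, for example from virtual adversarial training (Miyato et al., 2019).

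### 2.3 Implicit Bias of Gradient Regularization

The closest analyses of diagonal networks are those of Andriushchenko & Flammarion (2022) and Karakida et al. (2023). Both treat one unnormalized ascent step and show that it shrinks the effective initialization scale of Woodworth et al. (2020). In that regime the forward-difference error is helpful. We study normalized perturbations, whose effect persists after interpolation. The expected gradient norm that governs our anchored method also appears in the continuous-time models of Compagnoni et al. (2023) and Luo et al. (2025).

## 3 METHODOLOGY

### 3.1 Gradient Regularization

Let $g=\nabla\mathcal L(w)$ and $g^\pm=\nabla\mathcal L(w\pm\rho v)$. Finite-difference schemes for $\mathcal L+\lambda\|\nabla\mathcal L\|$ descend along
$$c_+g^++c_-g^-+(1-c_+-c_-)g. \tag{2}$$
The forward scheme FR (Zhao et al., 2022) has $(c_+,c_-)=(\lambda/\rho,0)$, and SAM is the case $\lambda=\rho$. The central scheme CR has $c_\pm=\pm\lambda/(2\rho)$. CMLR replaces $g$ in CR by the average of the probes, which gives $c_\pm=(\rho\pm\lambda)/(2\rho)$.

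### 3.2 Momentum Lookahead Mechanism

Fix $\alpha\in(0,1]$, $\beta_k\in(0,1)$ and $\gamma\in[1/2,1]$. The direction update is
$$v_{k+1}=\operatorname{unit}\Big(\beta_kv_k+(1-\beta_k)\big[\gamma\operatorname{unit}(g_k^+)+(1-\gamma)\operatorname{unit}(g_k^-)\big]\Big). \tag{3}$$
This is the rule in Equation 115 of Anonymous (n.d.). CMLR uses $\gamma=1/2$. Forward momentum lookahead, which has only $g_k^+$ available, corresponds to $\gamma=1$.

**Algorithm 1** One outer step of momentum lookahead, with SGD as base optimizer

1. Draw $(B,z)$. Set $w_{t,0}=w_t$, $g=\nabla\mathcal L(w_t)$ and $v_0=\operatorname{unit}(g)$.
2. For $k=0,\dots,K-1$:
   - compute $g_k^\pm=\nabla\mathcal L(w_{t,k}\pm\rho v_k)$;
   - set $w_{t,k+1}=w_{t,k}-\eta\,[c_+g_k^++c_-g_k^-+(1-c_+-c_-)g]$;
   - obtain $v_{k+1}$ from (3).
3. Set $w_{t+1}=w_t+\alpha(w_{t,K}-w_t)$.

We also cover the *ascent-path* methods. They start from the same $v_0$ and use
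$$g_k^+=\nabla\mathcal L(w_t+\rho v_k),\qquad v_{k+1}=v_k+\operatorname{unit}(g_k^+),\qquad w_{t+1}=w_t-\alpha\eta\sum_{k\in\mathcal I}g_k^+. \tag{4}$$
Here $\mathcal I=\{K-1\}$ gives $K$-step SAM, and $\mathcal I=\{0,\dots,K-1\}$ gives Lookbehind-SAM. For (4) put $(c_+,c_-)=(1,0)$. For Algorithm 1 put $\mathcal I=\{0,\dots,K-1\}$.

We distinguish three classes of methods:

- **Forward:** the ascent-path methods, and Algorithm 1 with $c_+>|c_-|$ and $\gamma>1/2$.
- **Symmetric:** Algorithm 1 with $c_+>|c_-|$ and $\gamma=1/2$. This includes CMLR for every $\lambda>0$.
- **Anchored:** Algorithm 1 with $c_+=-c_->0$ and $\gamma=1/2$. We call this anchored CMLR. It equals CR when $K=1$. It uses the same $2K+1$ gradients as CMLR, since $g$ is already computed to initialize $v_0$.

## 4 CONVERGENCE AND GENERALIZATION ANALYSIS

We hold $K,\alpha,\beta_k,\gamma,c_\pm$ fixed. The small parameter $\delta$ and the time step $h$ are
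$$\begin{aligned}
&\delta=\rho+\sigma/\rho, && h=\tfrac12\alpha\eta|\mathcal I|(c_++c_-)\rho^2 &&\text{(forward, symmetric)},\\
&\delta=\rho+\sigma/\rho+\rho^2/\sigma, && h=\tfrac12\alpha\eta|\mathcal I|(c_+-c_-)\rho\sigma &&\text{(anchored)}.
\end{aligned}$$
For instance, $\sigma=\rho^{3/2}\to0$ serves all three classes. The condition $\sigma\ll\rho$ says that curvature dominates the probe gradients, which is what allows extra steps to turn the perturbation. The proofs are in Appendices A–C.

### 4.1 Limiting Dynamics for General Models

In this regime $g_k^\pm\approx\pm\rho H_Bv_k$. For $\xi\in\mathbb R^m\setminus\{0\}$ we therefore define ideal directions
$$\bar v_0=\operatorname{unit}(J_B^\top\xi),\qquad \bar v_{k+1}=Z_k^{-1}\big(\bar v_k+a_k\operatorname{unit}(H_B\bar v_k)\big). \tag{5}$$
For Algorithm 1, $a_k=(2\gamma-1)(1-\beta_k)/\beta_k$ and $Z_k$ normalizes the vector. For (4), $a_k=Z_k=1$. When $J_B$ has full row rank, we can write $\bar v_k=J_B^\top\phi_k$ uniquely. Taking $\xi=z$, put
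$$M_B(w)=\begin{cases}\dfrac1{|\mathcal I|}\displaystyle\sum_{k\in\mathcal I}\mathbb E_z\big[G_B\phi_k\phi_k^\top\big]&\text{(forward, symmetric)},\\[2mm] \mathbb E_z\big[zz^\top/\sqrt{z^\top G_Bz}\,\big]&\text{(anchored)}.\end{cases} \tag{6}$$
Let $P=I-J^\top(JJ^\top)^{-1}J$. The limiting flow is
$$\dot W=-P(W)F(W),\qquad F_j=\mathbb E_B\operatorname{tr}(M_B\,\partial_jG_B). \tag{7}$$

**Theorem 4.1 (Limiting Flow).** *Suppose Assumption A.1 holds and $f(w_0)=y$. Let $W$ solve (7) on $[0,T]$ with $W(0)=w_0$ and $\operatorname{rank}J(W(t))=n$ throughout. For every $\epsilon>0$ there is $\delta_0>0$ such that, for all $\rho,\sigma>0$ with $\delta\le\delta_0$,*
$$\lim_{\eta\to0}\Pr\Big(\max_{t\le T/h}\|w_t-W(th)\|>\epsilon\Big)=0.$$

For a symmetric method $a_k=0$, so $\bar v_k=\bar v_0$. Thus **CMLR has exactly the limiting flow of one-step SAM, for every $K$**.

For a forward method, (5) multiplies each eigencomponent by an increasing function of its eigenvalue. The Rayleigh quotient of $\bar v_k$ is therefore nondecreasing in $k$. The inner maximization becomes more accurate, and we show next that this accuracy has a statistical price.

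### 4.2 Sample Complexity in Diagonal Linear Networks

Let $X\in\mathbb R^{n\times d}$ have independent $N(0,1)$ entries, and let $y=X\theta^*$. The teacher $\theta^*$ is fixed, with support $S$ of size $s$, $\|\theta^*\|=1$ and $\|\theta^*\|_\infty\le2/\sqrt s$. The network is
$$f(w)=X\theta(w),\qquad\theta(w)=\tfrac14(w_+^2-w_-^2),\qquad w=(w_+,w_-)\in\mathbb R^{2d},$$
with entrywise squares. Its root test error is $\operatorname{err}(w)=\|\theta(w)-\theta^*\|$, so the zero predictor has error 1.

We call $w$ *admissible* if $f(w)=y$ and no coordinate of $w$ vanishes. Admissible points include dense kernel-regime solutions and points of arbitrarily small test error. Define
$$\ell=\log(d/n),\qquad n_K=s\,(m/s)^{2-1/K}\,\ell. \tag{8}$$

**Theorem 4.2 (Sample Complexity of $K$ Steps).** *For every forward method there are constants $C_0,C$, depending only on $K,\beta_k,\gamma$, with the following property. Suppose $d\ge C_0n$ and $n\ge m\ge C_0s\log d$. With probability at least $1-1/d$ over $X$, for every admissible $w_0$, the flow (7) exists for all time and satisfies:*

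*(i) If $m\ge C_0\ell^{2K}$, then*
$$\liminf_{T\to\infty}\frac1T\int_0^T\operatorname{err}(W(t))\,dt\ \ge\ 1-C\sqrt{n/n_K}.$$

*(ii) If $n\ge C_0n_K$, then*
$$\limsup_{T\to\infty}\frac1T\int_0^T\operatorname{err}(W(t))\,dt\ \le\ C\sqrt{n_K/n}.$$

*For a symmetric method with any number of steps, the same statements hold with $K$ replaced by 1 and with absolute constants.*

The exponent has a simple informal explanation. The power iteration gives $M_B$ a component proportional to $G_B^{2K-1}$, so the flow resembles descent on $\operatorname{tr}G_B^{2K}$. At the teacher, $G_B$ has about $s$ eigenvalues of size $m/\sqrt s$. At an interpolator that memorizes the labels, it has about $m$ eigenvalues of size $\sqrt{n/\ell}$. The two sums of $2K$-th powers agree at $n=n_K$. The proof does not assume that (7) is a gradient flow or that it converges.

**Corollary 4.3 (Strict Hierarchy).** *Fix $s$, $K\ge1$, and $\mu$ with $\frac{K+1}{2K+1}<\mu<\frac K{2K-1}$. Let $d=n^2$ and $m=\lceil n^\mu\rceil$. Fix one of the methods below, and let $n$ be large. With probability at least $1-1/d$ over $X$, the following holds for every admissible start. For $T$ large enough, then $\delta$ small enough, then $\eta$ small enough, the average error of the first $\lfloor T/h\rfloor$ iterates is, with probability at least $0.99$,*

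- *at most $0.01$ for a forward method with at most $K$ steps;*
- *at least $0.99$ for a forward method with $K+1$ steps;*
- *at most $0.01$ for CMLR with any number of steps.*

*Proof.* We have $n_1\le\dots\le n_K=o(n)$ and $n=o(n_{K+1})$. Apply Theorem 4.2, then Theorem 4.1. □

Even the one-step threshold $n_1=m\ell$ is restrictive. With full batches, Theorem 4.2(i) gives SAM and CMLR an average error of at least $1-C/\sqrt{\ell}$. Anchoring removes this obstruction.

**Theorem 4.4 (Exact Recovery with Anchored CMLR).** *There is an absolute constant $C_0$ with the following property. Suppose $d\ge C_0n$, $n\ge m\ge C_0s\log d$, $s\ge120$ and $|\mathcal B|\le d$. With probability at least $1-1/d$ over $X$, for every admissible $w_0$, the anchored flow exists for all time and $\theta(W(t))\to\theta^*$.*

The condition on $\mathcal B$ allows full batches and any fixed partition of the data.

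## 5 CONCLUSION

Refining the perturbation with forward probes concentrates the regularization on the largest batch curvatures. In sparse regression these belong to the true features, so each extra step raises the sample complexity polynomially. Symmetric probes cancel this refinement. Anchoring the central difference also removes the remaining dependence on batch size.

The results concern late-phase training with label noise, with limits taken in the stated order. They give no quantitative bound on the admissible learning rate. They also do not explain the gains from larger $K$ that Anonymous (n.d.) reports at practical learning rates for CMLR and for its forward-difference counterpart.

## REFERENCES

E. Amid and M. Warmuth. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.

M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. *ICML*, 2022.

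Anonymous. Towards robust gradient regularization with central-difference and momentum lookahead. Manuscript under review, n.d.

P. Bartlett, P. Long, and O. Bousquet. The dynamics of sharpness-aware minimization. *JMLR*, 24(316), 2023.

G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. *COLT*, 2020.

J. Chen and Z. Zhou. Revisiting sharpness-aware minimization: A more faithful and effective implementation. arXiv:2603.10048, 2026.

E. M. Compagnoni, L. Biggio, A. Orvieto, F. Proske, H. Kersting, and A. Lucchi. An SDE for modeling SAM: Theory and insights. *ICML*, 2023.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

L. Ding, D. Drusvyatskiy, M. Fazel, and Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. arXiv:2203.03756, 2022.

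M. Even, S. Pesme, S. Gunasekar, and N. Flammarion. (S)GD over diagonal linear networks. *NeurIPS*, 2023.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

A. Garnaev and E. Gluskin. The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR*, 277, 1984.

R. Karakida, T. Takase, T. Hayase, and K. Osawa. Understanding gradient regularization in deep learning. *ICML*, 2023.

B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 41, 1977.

G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 19, 1991.

H. Kim, J. Park, Y. Choi, W. Lee, and J. Lee. Exploring the effect of multi-step ascent in sharpness-aware minimization. arXiv:2302.10181, 2023.

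Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

H. Luo, M. Harandi, D. Phung, and T. Le. Unveiling m-sharpness through the structure of stochastic gradient noise. *NeurIPS*, 2025.

T. Miyato, S. Maeda, M. Koyama, and S. Ishii. Virtual adversarial training. *IEEE TPAMI*, 41, 2019.

G. Mordido, P. Malviya, A. Baratin, and S. Chandar. Lookbehind-SAM: k steps back, 1 step forward. *ICML*, 2024.

K. Wen, T. Ma, and Z. Li. How does sharpness-aware minimization minimize sharpness? *ICLR*, 2023.

B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

Y. Zhao, H. Zhang, and X. Hu. Penalizing gradient norm for efficiently improving generalization in deep learning. *ICML*, 2022.

## A DETAILED DERIVATION OF THE LIMITING FLOW

### A.1 Necessary Assumptions

**Assumption A.1 (Smoothness).** *The map $f$ is smooth, and $f$ and each of its derivatives grow at most polynomially.*

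We record some properties of (5). Since $H_B\succeq0$, we have $1\le Z_k\le1+a_k$ and $1\le\|\bar v_k\|\le K$ for $k<K$. By induction,
$$\phi_k=R_k(G_B)\,\xi, \tag{9}$$
where $R_k$ is a nonzero polynomial with nonnegative coefficients. These coefficients depend on $\xi$ only through the moments $\xi^\top G_B^j\xi$. In an orthonormal eigenbasis of $G_B$, they therefore depend only on the squared coordinates of $\xi$.

By sign symmetry, both versions of $M_B$ in (6) are diagonal in this basis and positive definite. The integrands in (6) are smooth in $(w,z)$ for $z\neq0$ and positively homogeneous in $z$. Hence $F$ is smooth wherever $J$ has rank $n$.

Let $\mathcal K$ be the closed $2\epsilon$-neighborhood of $W([0,T])$. Decreasing $\epsilon$, assume that $J$ has rank $n$ on $\mathcal K$. Put
$$r=f(w)-y,\qquad x=r/\sigma,\qquad\mathcal R=\{w\in\mathcal K:\|x\|\le1\}.$$
In this appendix, $O(\cdot)$ is uniform over $\mathcal R$, $\delta\le1$ and $\eta\le\rho^3$. Before expectations are taken, its constants may be polynomials in $\|z\|$.

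### A.2 Expansion of One Outer Step

**Lemma A.2.** *Given $w_t=w\in\mathcal R$, we have $\mathbb E\|w_{t+1}-w_t\|^2=O(\eta^2)$ and*
$$\mathsf b(w):=\mathbb E[w_{t+1}-w_t]=-h\Big[\Lambda J^\top\big(\Psi(w,x)+O(\delta)\big)+F(w)+O(\delta+\|x\|)\Big]. \tag{10}$$
*Here $\Lambda>0$ satisfies $1/\Lambda=O(\delta)$ and $\Lambda\sigma=O(1)$. The function $\Psi$ is continuous, does not depend on $\rho,\sigma,\eta$, and satisfies $x^\top\Psi(w,x)>0$ for $x\ne0$.*

*Proof.* Let $\xi=x_B+z$, and let $Q[v]$ be the derivative of $J_B$ at $w$ along $v$. Polynomial growth gives $w_{t,k}=w+O(\eta)$ and the second-moment bound. We have $g=\sigma J_B^\top\xi$, and Taylor expansion gives
$$g_k^\pm=J_B^\top\big(\sigma\xi\pm\rho J_Bv_k+O(\rho^2)\big)+\rho^2Q[v_k]^\top J_Bv_k\pm\rho\sigma Q[v_k]^\top\xi+O(\rho^3). \tag{11}$$
In particular, $v_0=\bar v_0$ and $g_k^\pm=\pm\rho\,(H_Bv_k+O(\delta))$.

The norm $\|H_B\bar v_k\|$ is bounded below, because $\bar v_k\in\operatorname{range}J_B^\top$ and $\|\bar v_k\|\ge1$. Using $\|\operatorname{unit}(a)-\operatorname{unit}(a')\|\le2\|a-a'\|/\|a'\|$, induction on $k$ gives
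$$\operatorname{unit}(g_k^\pm)=\pm\operatorname{unit}(H_B\bar v_k)+O(\delta),\qquad v_k=\bar v_k+O(\delta).$$
The $k$-th update direction is therefore
$$\begin{aligned}&(c_+-c_-)\rho\,J_B^\top\big(J_B\bar v_k+O(\delta)\big)+(c_++c_-)\rho^2\big(Q[\bar v_k]^\top J_B\bar v_k+O(\delta)\big)\\&\qquad+(c_+-c_-)\rho\sigma\big(Q[\bar v_k]^\top\xi+O(\delta)\big)+O(\rho^3).\end{aligned} \tag{12}$$

*The first term.* Define $\Psi(w,x)$ as the expectation of $|\mathcal I|^{-1}\sum_{k\in\mathcal I}J_B\bar v_k$, extended by zero outside $B$. It is continuous by dominated convergence. The first term of (12) gives the first term of (10). Here $\Lambda$ is a constant multiple of $1/\rho$, or $\Lambda=2/\sigma$ in the anchored case.

Let $x_i,\xi_i$ be the coordinates of $x_B,\xi$ in an eigenbasis of $G_B$. By (9), $x_B^\top J_B\bar v_k=\sum_ix_i\xi_i\psi_i$, where each $\psi_i>0$ depends only on $(|\xi_j|)_j$. Conditionally on these absolute values, $\xi_i$ has mean $|\xi_i|\tanh(x_i|\xi_i|)$. So $\mathbb E_z[x_B^\top J_B\bar v_k]>0$ whenever $x_B\neq0$. Since $\mathcal B$ covers $[n]$, we get $x^\top\Psi>0$ for $x\ne0$.

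*The remaining terms.* Replacing $\xi$ by $z$ changes their normalized expectations by $O(\|x\|)$. Indeed, the integrands grow at most linearly in $\xi$, and only the mean of the Gaussian density is shifted. Symmetry of second derivatives gives $(Q[v]^\top a)_j=a^\top(\partial_jJ_B)v$.

For forward and symmetric methods, the third and fourth terms of (12) are $O(\rho^2\delta)$. For the second term, symmetry of $\mathbb E[G_B\phi_k\phi_k^\top]$ gives
$$\mathbb E_z\big[\phi_k^\top G_B(\partial_jJ_B)J_B^\top\phi_k\big]=\tfrac12\operatorname{tr}\big(\mathbb E_z[G_B\phi_k\phi_k^\top]\,\partial_jG_B\big).$$
For anchored methods, the second term vanishes and the fourth is $O(\rho\sigma\delta)$. For the third, $\bar v_k=\bar v_0$ gives
$$\mathbb E_z\big[z^\top(\partial_jJ_B)J_B^\top z/\sqrt{z^\top G_Bz}\,\big]=\tfrac12\operatorname{tr}(M_B\,\partial_jG_B).$$
In both cases the definition of $h$ yields (10). □

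### A.3 Proof of Theorem 4.1

Let $\tau$ be the first exit time from $\mathcal R$, and let $N=\lfloor T/h\rfloor$. Fix $\rho,\sigma$, so that $N$ is of order $1/\eta$. Below, $o(1)$ denotes a quantity tending to zero in probability as $\eta\to0$, uniformly in $t\le\tau\wedge N$.

The expected sum of squared increments up to $\tau\wedge N$ is $O(N\eta^2)$, which tends to zero. Hence all increments are $o(1)$. Taylor's theorem and Doob's inequality then give, for each fixed function $\Phi$ that is smooth near $\mathcal K$,
$$\Phi(w_t)=\Phi(w_0)+\sum_{i<t}D\Phi(w_i)\,\mathsf b(w_i)+o(1). \tag{13}$$

*The residual stays far below the noise level.* Let $V=r^\top(JJ^\top)^{-1}r/\sigma^2$. It is comparable to $\|x\|^2$, and
$$\nabla V=2\sigma^{-1}J^\top(JJ^\top)^{-1}x+O(1).$$
Equation (10) implies $\mathsf b=-h\Lambda(J^\top\Psi+O(\delta))$. Since $\sigma\le\delta$,
$$\nabla V^\top\mathsf b=-\frac{h\Lambda}\sigma\big(2x^\top\Psi(w,x)+O(\delta)\big).$$
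Fix a small $\epsilon_1>0$. By compactness, $x^\top\Psi$ has a positive lower bound, independent of $\rho$ and $\sigma$, on the part of $\mathcal R$ where $V\ge\epsilon_1$. For small $\delta$ the drift of $V$ is therefore negative there. Since $V(w_0)=0$, applying (13) from the last visit to $\{V\le\epsilon_1\}$ gives
$$V(w_t)\le\epsilon_1+o(1)\qquad(t\le\tau\wedge N). \tag{14}$$

*The tangential motion follows (7).* Let $\Pi(w)=w-J^\top(JJ^\top)^{-1}r$. Then $\Pi(w)=w+O(\sigma)$ and $D\Pi=P+O(\sigma\|x\|)$. Since $PJ^\top=0$ and $\Lambda\sigma=O(1)$,
$$D\Pi\,\mathsf b=-h\big[PF+O(\delta+\|x\|)\big].$$
Combining this with (13) and (14),
$$w_t=w_0-h\sum_{i<t}(PF)(w_i)+O(\delta+\sqrt{\epsilon_1})+o(1).$$
The field $PF$ is Lipschitz on $\mathcal K$. The discrete Grönwall inequality gives
$$\|w_t-W(th)\|\le O(\delta+\sqrt{\epsilon_1})+o(1)\qquad(t\le\tau\wedge N).$$
Choose $\epsilon_1$, and then $\delta_0$, so that the first term is at most $\epsilon/2$ and so that $V\le2\epsilon_1$ forces $\|x\|<1$. With probability tending to one, $w_{\tau\wedge N}$ then lies in $\mathcal R$. Hence $\tau>N$, and the theorem follows. □

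## B DETAILED SAMPLE-COMPLEXITY ANALYSIS

A symmetric method has the same $M_B$ as a forward method with $K=1$, so it suffices to treat forward methods. The constants $c,C$ may change between lines. They depend only on $K,\beta_k,\gamma$, and not on $C_0$, which is chosen last. Set
$$q=2K-1,\qquad\varepsilon=\sqrt{\ell/n},\qquad\kappa=\varepsilon\sqrt s,\qquad\zeta=\sqrt{n_K/n}=\kappa\,(m/s)^{q/(2K)}.$$
Our assumptions give $\kappa\le C_0^{-1/2}$ and $\kappa\le\zeta$.

### B.1 The Spectral Filter

**Lemma B.1.** *Let $G=G_B\succ0$ and $M=M_B$. Then $\operatorname{tr}M\le K^2$, and:*

*(a) $M\succeq c\,G^a/\operatorname{tr}G^a$ for $a\in\{1,q\}$.*

*(b) $c\,\varphi(G)\preceq M\preceq C\varphi(G)$ for a positive nondecreasing function $\varphi$ on $(0,\infty)$, depending on $G$, that satisfies*
$$\varphi(t\mu)\ge\min(1,t)^q\,\varphi(\mu)\qquad(t,\mu>0). \tag{15}$$

*Proof.* The trace bound follows from $\phi_k^\top G\phi_k=\|\bar v_k\|^2$.

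Let $e_l=\operatorname{unit}(H_B^lJ_B^\top z)$. These vectors have nonnegative inner products. By Cauchy–Schwarz, $\|H_Be_l\|$ is nondecreasing in $l$. Recursion (5) writes $\bar v_k=\sum_{l\le k}c_{kl}e_l$ with $c_{00}=1$ and $c_{kl}\ge0$. Thus $c_{kl}\le\langle\bar v_k,e_l\rangle\le K$, and $\|H_B\bar v_k\|\le K^2\|H_Be_k\|$. It follows that
$$c_{k+1,l}\ge\frac{c_{kl}}{1+a_k}\quad(l\le k),\qquad c_{k+1,k+1}\ge\frac{a_k\,c_{kk}}{K^2(1+a_k)}.$$
Since every $a_k>0$, we obtain $c\le c_{kl}\le K$ for all $l\le k<K$.

Work in an eigenbasis of $G$, with eigenvalues $\mu_i$. The $i$-th diagonal entry of $G\phi_k\phi_k^\top$ is
$$\Big(\sum_{l\le k}c_{kl}\sqrt{\pi_{2l+1,i}}\Big)^2,\qquad\pi_{a,i}=\frac{\mu_i^az_i^2}{\sum_j\mu_j^az_j^2}.$$
Because $K-1\in\mathcal I$, the entry $M_{ii}$ is within constant factors of $\sum_{a=1,3,\dots,q}\mathbb E\pi_{a,i}$. Jensen's inequality, conditionally on $z_i$, gives
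$$\mathbb E\pi_{a,i}\ge\frac{\mu_i^a}{\operatorname{tr}G^a}\,\mathbb E\frac{z_i^2}{1+z_i^2}.$$
This proves (a).

For (b), the identity $1/u=\int_0^\infty e^{-tu}dt$ gives $\mathbb E\pi_{a,i}=\varphi_a(\mu_i)$, where
$$\varphi_a(\mu)=\int_0^\infty\frac{\mu^a}{1+2t\mu^a}\prod_j(1+2t\mu_j^a)^{-1/2}\,dt.$$
This function is nondecreasing, and $\varphi_a(\mu)/\mu^a$ is nonincreasing. Take $\varphi=\varphi_1+\varphi_3+\dots+\varphi_q$. □

### B.2 Properties of the Data

For $U\in\mathbb R^d_{\ge0}$, write $G_B[U]=X_B\operatorname{diag}(U)X_B^\top$. Call a batch $B$ *good* if all eigenvalues of $X_{B,I}^\top X_{B,I}$ lie in $[m/2,2m]$ for every $I\subseteq[d]$ with $|I\setminus S|\le16$. On a good batch,
$$\tfrac m2\|U\|_1\le\operatorname{tr}G_B[U]\le2m\|U\|_1,\qquad\|y_B\|^2\le2m. \tag{16}$$

We use two published facts about standard Gaussian matrices.

- The singular values of an $N\times k$ matrix with $N\ge k$ lie within $\sqrt k+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).
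- For $d\ge2n$, with probability at least $1-2e^{-cn}$, every $\Delta\in\ker X$ satisfies $\|\Delta\|\le C\sqrt{\log(d/n)/n}\,\|\Delta\|_1$ (Kashin, 1977; Garnaev & Gluskin, 1984; see Foucart & Rauhut, 2013, Chapters 9–10, for the Gaussian form).

**Lemma B.2.** *With probability at least $1-1/d$:*

*(a) $\|X\|\le3\sqrt d$, $\ \sqrt n/2\le\|y\|\le2\sqrt n$, and $\|\Delta\|\le C\varepsilon\|\Delta\|_1$ for all $\Delta\in\ker X$.*

*(b) The fraction of batches in $\mathcal B$ that are not good is less than $1/d$.*

*(c) There is $\vartheta$ with $X\vartheta=y$ and $X\operatorname{diag}(|\vartheta|)X^\top\preceq C(\varepsilon^{-1}I+\varepsilon\,yy^\top)$.*

*Proof.* Part (a) follows from the two facts. A fixed batch fails to be good with probability at most $2d^{16}e^{-cm}\le d^{-3}$, so Markov's inequality gives (b) with failure probability at most $d^{-2}$.

For (c), we first obtain a Kashin-type representation. For a fixed unit vector $\nu$, Gaussian concentration gives $\|X^\top\nu\|_1\ge3d/4$ with probability at least $1-e^{-cd}$. On the event in (a), this function of $\nu$ is $3d$-Lipschitz. A $1/12$-net of size at most $25^n$ then gives $\|X^\top\nu\|_1\ge d\|\nu\|/2$ for all $\nu$. By duality, every $e\in\mathbb R^n$ equals $Xu$ for some $u$ with $\|u\|_\infty\le2\|e\|/d$. Consequently,
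$$X\operatorname{diag}(|u|)X^\top\preceq18\|e\|\,I. \tag{17}$$

Now condition on $y$ and put $\hat y=y/\|y\|$. For $j\notin S$, the variables $\chi_j=\hat y^\top X_{\cdot j}$ are independent standard Gaussians. For large $\ell$, each lies in $[\sqrt\ell,2\sqrt\ell]$ with probability at least $e^{-3\ell/4}$. The expected number of such indices is at least $2n$, so at least $n$ exist with probability at least $1-e^{-n/4}$. Let $E$ be the first $n$ of them.

Write $X_{\cdot E}=\hat y\chi_E^\top+Y$. The matrix $Y$ is a projected Gaussian matrix independent of the selection, so $\|Y\|\le3\sqrt n$ with probability at least $1-2e^{-n/2}$. Set
$$u^0=a\mathbf 1_E,\qquad a=\frac{\|y\|}{\sum_{j\in E}\chi_j}\le\frac2{\sqrt{n\ell}}.$$
Then $\|y-Xu^0\|=a\|Y\mathbf 1\|\le6/\varepsilon$, and
$$X\operatorname{diag}(u^0)X^\top\preceq2a\big(4n\ell\,\hat y\hat y^\top+9nI\big)\preceq64\,\varepsilon\,yy^\top+36\,\varepsilon^{-1}I.$$
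Represent $y-Xu^0$ as $Xu$ using (17), and take $\vartheta=u^0+u$.

The total failure probability is at most $d^{-2}+Ce^{-cn}\le1/d$. □

We work on this event from now on. For an admissible $w$, put
$$\theta=\theta(w),\quad D=\tfrac14(w_+^2+w_-^2),\quad D^+=(D-|\theta^*|)_+,\quad D^-=(|\theta^*|-D)_+,\quad b=\|D^+\|_1.$$
Then $D\ge|\theta|$ and $G_B=G_B[D]$. The vector $\Delta=\theta-\theta^*$ lies in $\ker X$ and satisfies $\|\Delta\|_1\le b+\sqrt s\|\Delta\|$. Also, $D^-$ is supported on $S$ and $D^-\le|\Delta|$. Since $\kappa$ is small, Lemma B.2(a) gives
$$\|D^-\|\le\operatorname{err}(w)\le C\varepsilon b. \tag{18}$$

### B.3 A Comparison Inequality

The next lemma uses the standard relative-entropy potential for quadratic parametrizations (see Amid & Warmuth, 2020). Call $U$ *feasible* if $U\ge|\theta'|$ for some $\theta'$ with $X\theta'=y$. Define
$$\Gamma_U(w)=\mathbb E_B\operatorname{tr}\big[(G_B[D]-G_B[U])\,M_B(w)\big].$$

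**Lemma B.3.** *From every admissible start, the flow exists and remains admissible for all time. For every feasible $U$,*
$$\limsup_{T\to\infty}\frac1T\int_0^T\Gamma_U(W(t))\,dt\le0.$$

*Proof.* Let $A=[X,-X]$, $p=W^2/4$ and $\omega_j=\mathbb E_B[A_{B,j}^\top M_BA_{B,j}]\ge0$. Then $F=\frac12W\odot\omega$ and $J^\top\nu=\frac12W\odot A^\top\nu$. Hence (7) preserves $Ap=y$ and takes the form
$$\dot p=-p\odot(\omega-A^\top\nu)$$
for some $\nu=\nu(t)$.

For $u\ge0$ with $Au=y$, let $\mathrm{KL}(u\|p)=\sum_j\big(u_j\log(u_j/p_j)-u_j+p_j\big)\ge0$. Since $A(p-u)=0$,
$$\frac d{dt}\mathrm{KL}(u\|p)=-\langle p-u,\omega\rangle. \tag{19}$$

The vector $\omega$ is uniformly bounded because $\operatorname{tr}M_B\le K^2$. With $u=p(0)$, equation (19) shows that $\mathrm{KL}(u\|p)$ grows at most linearly. Its sublevel sets are compact in the open positive orthant, which proves global existence and admissibility.

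For a feasible $U$, take $u=\frac12(U+\theta',U-\theta')$. Then $\langle p-u,\omega\rangle=\Gamma_U$. Integrating (19) gives $\int_0^T\Gamma_U\,dt\le\mathrm{KL}(u\|p(0))$. □

We will take $U$ to be a convex combination of $|\theta^*|$ and $|\vartheta|$. Lemma B.2 then gives $\|G_B[U]\|\le Cd$ for every batch. Thus **the batches that are not good contribute at least $-C$ to $\Gamma_U$**.

In the next two subsections, fix an admissible $w$ and a good batch. Write $G=G_B[D]$ and $M=M_B$, and let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $G$.

### B.4 Proof of Theorem 4.2(i)

We compare with $U=|\vartheta|$. Let $\|G\|_{2K}=(\operatorname{tr}G^{2K})^{1/(2K)}$. Since $G\succeq G_B[|\theta_S|]$ and the batch is good,
$$\|G\|_{2K}\ge\tfrac m2\|\theta_S\|_{2K}\ge\tfrac m2\,s^{\frac1{2K}-\frac12}\|\theta_S\|. \tag{20}$$
Lemma B.1(a) and Hölder's inequality now give
$$\operatorname{tr}(GM)\ge c\,\frac{\operatorname{tr}G^{2K}}{\operatorname{tr}G^{2K-1}}\ge c\,m^{-\frac1{2K}}\|G\|_{2K}\ge\frac{c\,\zeta}\varepsilon\|\theta_S\|. \tag{21}$$
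On the other hand, Lemma B.2(c) and (16) give
$$\operatorname{tr}(G_B[U]M)\le C/\varepsilon+C\varepsilon m\|M\|. \tag{22}$$

We claim that the last term is at most $\frac12\operatorname{tr}(GM)$. By Lemma B.1(b),
$$\operatorname{tr}(GM)\ge c\,\varphi(\mu_1)\sum_i\mu_i(\mu_i/\mu_1)^q\ge c\,\|M\|\,\|G\|_{2K}.$$
It therefore suffices to show that $\|G\|_{2K}/(\varepsilon m)$ is large.

- If $\|\theta_S\|\ge1/2$, then (20) bounds this ratio below by $1/(4\kappa)\ge\sqrt{C_0}/4$.
- Otherwise $\operatorname{err}(w)\ge1/2$, so $b\ge c/\varepsilon$ by (18). Then $\|G\|_{2K}\ge m^{1/(2K)}\operatorname{tr}G/m\ge c\,m^{1/(2K)}/\varepsilon$. Since $\varepsilon^2m\le\ell$, the ratio is at least $c\,m^{1/(2K)}/\ell\ge c\,C_0^{1/(2K)}$.

The claim follows for large $C_0$. Combining (21) and (22) and averaging over batches, every admissible $w$ satisfies
$$\varepsilon\,\Gamma_U(w)\ge c\,\zeta\|\theta_S\|-C.$$
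By Lemma B.3, the time average of $\|\theta_S\|$ has limit superior at most $C/\zeta$. Finally, $\operatorname{err}(w)\ge1-\|\theta_S\|$. □

### B.5 Proof of Theorem 4.2(ii)

Here $\zeta\le C_0^{-1/2}$. Let $G^*=G_B[|\theta^*|]$, $G^\pm=G_B[D^\pm]$ and $\mu_*=4m/\sqrt s$. Then
$$G-G^*=G^+-G^-,\qquad G^-\preceq G^*\preceq\mu_*I,\qquad G^+\preceq G.$$
The term $G^-$ represents the sharpness saved by shrinking the true features. The main estimate bounds this saving.

**Lemma B.4.** *There is a constant $C_1$ such that*
$$\operatorname{tr}(G^-M)\le\tfrac14\operatorname{tr}(G^+M)+C_1\zeta\operatorname{tr}(GM).$$

*Proof.* Use a common orthonormal eigenbasis $(u_i)$ of $G$ and $M$. If $\mu_i>5\mu_*$, then
$$u_i^\top G^+u_i\ge\mu_i-\mu_*\ge4\mu_*\ge4\,u_i^\top G^-u_i.$$
These indices contribute at most $\frac14\operatorname{tr}(G^+M)$. By (15), (16) and (18), the others contribute at most
$$C\varphi(5\mu_*)\operatorname{tr}G^-\le C\varphi(\mu_*)\,m\sqrt s\,\operatorname{err}(w).$$
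It remains to show that
$$\operatorname{tr}\big(G\varphi(G)\big)\ge c\,\varphi(\mu_*)\,m\sqrt s\,\operatorname{err}(w)/\zeta. \tag{23}$$

*Case 1: $\operatorname{err}(w)\le\zeta$.* The vector $\min(D,|\theta^*|)=|\theta^*|-D^-$ has norm at least $1/2$. It is supported on $S$, and its entries are at most $2/\sqrt s$. Hence at least $3s/64$ of its entries are at least $1/(4\sqrt s)$. Since the batch is good, $G$ has at least $3s/64$ eigenvalues of size at least $m/(8\sqrt s)=\mu_*/32$. By (15), the left side of (23) is at least $c\,s\mu_*\varphi(\mu_*)$, which suffices.

*Case 2: $\operatorname{err}(w)>\zeta$.* By (16) and (18), the mean eigenvalue $\bar\mu=\operatorname{tr}G/m$ satisfies $\bar\mu\ge b/2\ge c\operatorname{err}(w)/\varepsilon$. In particular,
$$\frac{\bar\mu}{\mu_*}\ge\frac{c\,\zeta\sqrt s}{\varepsilon m}=c\,(m/s)^{-1/(2K)}.$$
So (15) gives
$$\varphi(\bar\mu/2)\ge c\,(m/s)^{-q/(2K)}\varphi(\mu_*)=c\,(\kappa/\zeta)\,\varphi(\mu_*).$$
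The eigenvalues that are at least $\bar\mu/2$ carry at least half of the trace. Therefore
$$\operatorname{tr}\big(G\varphi(G)\big)\ge\tfrac12m\bar\mu\,\varphi(\bar\mu/2)\ge c\,m\,\frac{\operatorname{err}(w)}\varepsilon\,\frac\kappa\zeta\,\varphi(\mu_*).$$
This is (23), because $\kappa/\varepsilon=\sqrt s$. □

We now compare with a slightly shrunken teacher:
$$U=(1-\tau)|\theta^*|+\tau|\vartheta|,\qquad\tau=2C_1\zeta\le1.$$
Cauchy–Schwarz gives $y_By_B^\top\preceq\|\theta^*\|_1G^*\preceq\sqrt s\,G^*$. By Lemma B.2(c) and the smallness of $\kappa$,
$$G_B[U]\preceq(1-\tau+C\kappa\tau)G^*+C\tau\varepsilon^{-1}I\preceq(1-\tau/2)G^*+C\zeta\varepsilon^{-1}I.$$
Using Lemma B.4,
$$\begin{aligned}\operatorname{tr}\big[(G-G_B[U])M\big]&\ge\tfrac\tau2\operatorname{tr}(GM)+(1-\tfrac\tau2)\operatorname{tr}\big[(G^+-G^-)M\big]-C\zeta/\varepsilon\\&\ge\tfrac38\operatorname{tr}(G^+M)-C\zeta/\varepsilon.\end{aligned}$$
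Lemma B.1(a) with $a=1$, together with (16), gives
$$\operatorname{tr}(G^+M)\ge c\,\frac{\operatorname{tr}(G^+G)}{\operatorname{tr}G}\ge c\,\frac{(\operatorname{tr}G^+)^2}{m\operatorname{tr}G}\ge\frac{c\,b^2}{b+\sqrt s}\ge c\,(b-\sqrt s).$$
Note that $1\le\sqrt s\le\zeta/\varepsilon$. Averaging over batches and using (18), every admissible $w$ satisfies
$$\varepsilon\,\Gamma_U(w)\ge c\,\varepsilon b-C\zeta\ge c\operatorname{err}(w)-C\zeta.$$
Lemma B.3 completes the proof. □

## C DETAILED ANALYSIS OF ANCHORED CMLR

*Proof of Theorem 4.4.* We work on the event of Lemma B.2 and keep the notation of Appendix B. Since $|\mathcal B|\le d$, every batch is good. For $j\in[d]$, the weights in Lemma B.3 are now
$$\omega_j=\omega_{j+d}=\mathbb E_B\mathbb E_z\frac{(X_{B,j}^\top z)^2}{\sqrt{z^\top G_Bz}}.$$

*Step 1: the spectrum is spread out.* Fix an admissible $w$ and a batch, and let $\Pi_2$ project onto the top two eigenvectors of $G=G_B$. The set $I_0=\{j:\|\Pi_2X_{B,j}\|^2>m/4\}$ has at most 15 elements. Indeed, any set $I$ of 16 columns satisfies $\operatorname{tr}(\Pi_2X_{B,I}X_{B,I}^\top)\le4m$. Hence
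$$\sum_{i\ge3}\mu_i=\sum_jD_j\|(I-\Pi_2)X_{B,j}\|^2\ge\tfrac m4\|\theta_{I_0^c}\|_1.$$
Put $I_1=S\cup I_0$. Lemma B.2(a) gives $\|\Delta_{I_1}\|_1\le4\sqrt s\|\Delta\|\le C\kappa\|\Delta\|_1\le\frac12\|\Delta\|_1$. Thus $\|\Delta_{I_1}\|_1\le\|\Delta_{I_1^c}\|_1$. Since $\|\theta^*\|_1\ge\sqrt s/2$ and $s\ge120$,
$$\|\theta_{I_0^c}\|_1\ge\|\theta^*_{S\setminus I_0}\|_1-\|\Delta_{I_1}\|_1+\|\Delta_{I_1^c}\|_1\ge\frac{\sqrt s}2-\frac{30}{\sqrt s}\ge\frac{\sqrt s}4.$$
We conclude that $\sum_{i\ge3}\mu_i\ge m\sqrt s/16$.

*Step 2: bounds on the weights.* Let $\mu_i'=\min(\mu_i,\mu_3)$. After normalization, this is a probability vector with entries at most $1/3$. It is therefore a convex combination of uniform distributions on triples. Jensen's inequality and $\mathbb E[1/\chi_3^2]=1$ give
$$\mathbb E_z(z^\top Gz)^{-1}\le\frac3{\sum_i\mu'_i}\le\frac{48}{m\sqrt s}.$$
By Cauchy–Schwarz, $\omega_j\le C\sqrt m\,s^{-1/4}$. In particular $\omega$ is uniformly bounded, so the proof of Lemma B.3 again gives global existence and (19).

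For a lower bound, let $a=X_{B,j}$. Under the probability measure with density $(a^\top z)^2/\|a\|^2$ relative to the Gaussian, $z^\top Gz$ has mean at most $3\operatorname{tr}G$. Jensen's inequality and (16) give
$$\omega_j\ge\mathbb E_B\frac{\|X_{B,j}\|^2}{\sqrt{3\operatorname{tr}G_B}}\ge c\sqrt{\frac m{b+\sqrt s}}.$$

*Step 3: convergence.* Take $U=|\theta^*|$ and put $\bar b=b/\sqrt s$. From $D^-\le|\theta^*|$ and (18), $\|D^-\|_1\le C\sqrt s\min(1,\kappa\bar b)$. Also $\min(1,\kappa\bar b)\le\sqrt{2\kappa}\;\bar b/\sqrt{1+\bar b}$. For small $\kappa$, therefore,
$$\Gamma_U=\sum_{j\le d}(D_j^+-D_j^-)\omega_j\ge\sqrt m\,s^{1/4}\Big(\frac{c\,\bar b}{\sqrt{1+\bar b}}-C\min(1,\kappa\bar b)\Big)\ge\frac{c'\sqrt m\,s^{1/4}\,\bar b}{\sqrt{1+\bar b}}$$
for some absolute $c'>0$.

Let $u=\frac12(|\theta^*|+\theta^*,|\theta^*|-\theta^*)$. By (19), $\mathrm{KL}(u\|p)$ is nonincreasing, and $b\to0$ along a sequence of times tending to infinity. Along that sequence, (18) gives $D\to|\theta^*|$ and $\theta\to\theta^*$, so $p\to u$ and $\mathrm{KL}(u\|p)\to0$. By monotonicity, $\mathrm{KL}(u\|p(t))\to0$ as $t\to\infty$. Hence $p(t)\to u$ and $\theta(W(t))\to\theta^*$. □
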